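# The Exact Price of Scale Free Performance in Uniform Mass Chains with a Stiffness Budget or a Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve two scale free design problems for a chain of identical masses joined by identical links. In both, the $\mathscr H_\infty$ norm from the movable point to the first intermass displacement must be at most $\gamma$ in chains of every length. For each $\gamma>1$, one conformal map gives both the infimal ratio of high frequency to static stiffness of a passive link, and the supremal static gain of a stable controller acting through a delay. As $\gamma\to\infty$, the optimal stiffness ratio is $1+(12/\pi^2)\gamma^{-2}\log\gamma+O(\gamma^{-2})$. The constant comes from counting the fractions at which the chains resonate. In the same lightly damped limit, the best level that the method of Pates and Yamamoto can certify in the delay problem is asymptotic to $\pi/2$ times the square of the true optimum. Replacing their invariant discs by arbitrary convex invariant sets gains at most a logarithmic factor.

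## I. Introduction

Consider $N$ masses $m$ in a line. Each is joined to its predecessor by the same impedance $Z(s)$, and the first is joined to a movable point $x_0$. With $h(s)=sZ(s)m$, the transfer functions $F_N=(x_0-x_1)/x_0$ satisfy
$$F_{N+1}=\frac{F_N+h}{F_N+h+1},\qquad F_0=0. \tag{1}$$
We say that a design *achieves level $\gamma$* if $\sup_N\|F_N\|_\infty\le\gamma$.

Pates and Yamamoto [1] found an explicit function $f$ with $\sup_N|F_N(s)|\le f(h(s))$, and used it for loopshaping. They observed numerically that $f$ is conservative near the critical strip $(-4,0)$, and raised the question of sharpening their argument. Our main contribution is to determine how much any sharpening can gain in two design problems.

Some constraint is needed, since otherwise the designs in [1] achieve arbitrarily small levels. We write
$$h(s)=\frac{ms^2}{M(s)K(s)}$$
and consider two classes.

* **Passive designs.** Here $M=1$, the impedance $Z=s/K$ is rational and positive real, and the stiffnesses $K(0)$ and $K(\infty)$ are positive and finite. We want $K(\infty)/K(0)$ to be small. This is a budget on damping: when $K$ has no imaginary axis poles, $K(\infty)-K(0)=\frac2\pi\int_0^\infty\operatorname{Re}Z(j\omega)^{-1}d\omega$.
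* **Delayed designs.** Here $M=e^{-s\tau}$ with $\tau>0$, $K\in\mathscr{RH}_\infty$, and $K(0)>0$. This is a symmetric bidirectional platoon with an actuation delay. We want $\tau^2K(0)/m$ to be large.

Theorem 1 solves both problems for every $\gamma>1$. Theorems 2–4 then give the following best levels as $\varepsilon\to0$.

| | Passive, $K(\infty)\le(1+\varepsilon)K(0)$ | Delayed, $\tau^2K(0)\ge(1-\varepsilon)m$ |
|---|---|---|
| True optimum | $\sim\frac1\pi\sqrt{6\log(1/\varepsilon)/\varepsilon}$ | $\sim\frac1\pi\sqrt{8\log(1/\varepsilon)/\varepsilon}$ |
| Certified by $f$ | $\Theta(1/\varepsilon)$ | $\sim\frac4\pi\log(1/\varepsilon)/\varepsilon$ |
| Certified by convex invariant sets | $\ge c/\varepsilon$ | $\ge c/\varepsilon$ |

The gap has an arithmetic cause. The resonances of the chains are dense in the critical strip, and $f$ keeps $h(j\omega)$ away from all of it. However, the resonance labelled by a fraction $p/q$ only excludes a half disc of radius about $1/(q\gamma)$. An optimal Nyquist curve passes between the large half discs. As a result, one passive link can serve every chain length at a level only $O(\sqrt{\log(1/\varepsilon)})$ times the best level for a single mass.

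The closest earlier results are in [2] and [3]. Yamamoto and Smith [2] proved boundedness in $N$ for a broad class of passive links, and plotted the level sets of $\max_{N\le200}|F_N|$ as a design aid. Pates and Yamamoto [3] proved a Bode integral for $F_N$, and a lower bound on $\sup_N\|F_N\|_\infty$ in terms of the Laurent expansion of $1/h$ at a double pole. At the origin that bound depends on the low frequency damping $K'(0)$, which neither of our constraints limits. To our knowledge, neither optimum above was known.

Several of our tools are classical. Mapping the permitted region conformally to a half plane is the idea behind the solution of the gain margin problem in [4], [5]. The square root gain from tuning an absorber to one resonance goes back to Den Hartog [6]; see [7] for inerter versions. That a half disc of radius $r$ has capacity $r^2$, and the relation of this capacity to conformal radius, are standard [8]. The main work here is to handle the dense, overlapping family of resonances produced by all chain lengths together.

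Our starting point is the solution of (1) from [2, §V]:
$$F_N=(1-\zeta)\frac{1-\zeta^{2N}}{1+\zeta^{2N+1}},\qquad h=\zeta+\zeta^{-1}-2,\quad|\zeta|<1. \tag{2}$$

## Notation

$\mathbb C_+$ is the open right half plane, $\overline{\mathbb C}_+$ its closure in $\mathbb C$, $\mathbb D$ the open unit disc, and $\hat{\mathbb C}$ the Riemann sphere. We write $\|G\|_\infty=\sup_{\mathbb C_+}|G|$, and $\mathscr{RH}_\infty$ for the real rational functions of finite norm. Square roots are principal. Euler's function is $\varphi$ and the Möbius function is $\mu$. By rescaling $K$ we take $m=1$.

The variables
$$h\in\hat{\mathbb C}\setminus[-4,0],\qquad u=\sqrt{1+4/h}\in\mathbb C_+,\qquad\zeta=\frac{u-1}{u+1}\in\mathbb D$$
are conformally equivalent. We regard $F_N$ and $g:=\sup_N|F_N|$ as functions of any one of them. For a design, writing $u(s)\in\Omega\subset\mathbb C_+$ includes the requirement that $h(s)\notin[-4,0]$.

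## II. Results

We first solve both problems when $u(s)$ is confined to a general domain. We then apply the solution to a level set of $g$, and evaluate it for large $\gamma$.

Call $\Omega\subset\mathbb C_+$ *admissible* if it is a simply connected domain, is symmetric about the real axis, and contains $[1,\infty)$ and some half plane $\operatorname{Re}u\ge c$. Let $\psi:\mathbb C_+\to\Omega$ be the conformal map with $\psi(1)=1$ and $\psi'(1)>0$. Define
$$R=\psi'(1),\qquad\kappa=\lim_{t\to+\infty}\psi(t)/t .$$
Equivalently, with $\hat h=4/(t^2-1)$ and $h=4/(\psi(t)^2-1)$,
$$\lim_{\hat h\to0^+}h/\hat h=\kappa^{-2},\qquad\lim_{\hat h\to\infty}h/\hat h=R^{-1}. \tag{3}$$

We use the Julia–Wolff lemma [9] in the following form.

**(J)** If $\chi:\mathbb C_+\to\mathbb C_+$ is analytic, then $\beta=\lim_{t\to+\infty}\chi(t)/t$ exists in $[0,\infty)$, and $\operatorname{Re}\chi(t)\ge\beta\operatorname{Re}t$ on $\mathbb C_+$.

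**Lemma 1.** *Let $\Omega$ be admissible. Then $0<\kappa<\infty$. Every design with $u(\mathbb C_+)\subset\Omega$ satisfies*
$$K(\infty)/K(0)\ge R/\kappa^2\ \ \text{(passive)},\qquad\tau^2K(0)\le\kappa^2\ \ \text{(delayed)}.$$
*Both bounds are approached arbitrarily closely by designs with $u(s)\in\Omega$ for all $s\in\overline{\mathbb C}_+\setminus\{0\}$.*

*Proof.* By symmetry, $\psi$ maps $(0,\infty)$ increasingly onto $\Omega\cap\mathbb R$, and preserves the sign of the imaginary part. Applying (J) to $\psi$ and to $\psi^{-1}(\cdot+c)$ gives $0<\kappa<\infty$ and
$$x-c\le\kappa\,\psi^{-1}(x)\le x\qquad(x>c). \tag{4}$$
The rest of the proof has four stages. The first proves the bounds, and the others construct the designs.

*Stage 1: the bounds.* Put $t(s)=\psi^{-1}(u(s))$. Since $u^2=1+4MK/s^2$,
$$t(s)\sim\frac{2\sqrt{K(0)}}{\kappa s}\qquad(s\to0^+). \tag{5}$$

Consider a passive design. Positive real functions satisfy $|\arg Z(s)|\le|\arg s|$ on $\mathbb C_+$ [10]. So in the open first quadrant $\arg h\in[0,\pi)$, and $\operatorname{Im}h>0$ by the open mapping theorem. Hence $\operatorname{Im}u<0$ and $\operatorname{Im}t<0$ there. The signs are reversed in the fourth quadrant, and $t>1$ for $s>0$.

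Therefore $t^2-1$ omits $(-\infty,0]$, and $\chi=2/\sqrt{t^2-1}$ maps $\mathbb C_+$ into itself. As $s\to+\infty$ we have $t^2-1\sim(u^2-1)/R$, so $\chi(s)/s\to\sqrt{R/K(\infty)}$. By (5), $\chi(s)/s\to\kappa/\sqrt{K(0)}$ as $s\to0^+$. By (J) the second limit is at least the first, which is the passive bound.

For a delayed design put $B=(t-1)/(t+1)$, so that $|B|<1$. Since $|u^2-1|\le4\|K\|_\infty|e^{-s\tau}|/|s|^2$, the function $e^{s\tau}B(s)$ is bounded for large $\operatorname{Re}s$, and hence on $\mathbb C_+$. The Phragmén–Lindelöf principle gives $|B(s)|\le|e^{-s\tau}|$. By (5), $1-B(s)\sim\kappa s/\sqrt{K(0)}$ as $s\to0^+$. Thus $\kappa/\sqrt{K(0)}\ge\tau$.

*Stage 2: straightening the boundary near infinity.* Put
$$E_n=(\mathbb C\setminus\Omega)\cup\{\operatorname{Re}u\le c,\ |\operatorname{Im}u|\ge n\}.$$
For large $n$, let $\Omega_n$ be the component of $\{\operatorname{dist}(u,E_n)>1/n\}$ containing $[1,\infty)$. The closed $1/n$-neighbourhood of $E_n$, together with $\infty$, is connected. So $\Omega_n$ is simply connected, and it is admissible with $c+2$ in place of $c$. Let $\psi_n,R_n,\kappa_n$ be its data.

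The domains $\Omega_n$ increase to $\Omega$. By the Carathéodory kernel theorem [9], $\psi_n^{-1}\to\psi^{-1}$ locally uniformly, so $R_n\to R$. Applying (4) to $\Omega_n$, and letting first $n$ and then $x$ tend to infinity, gives $\kappa_n\to\kappa$.

Outside a bounded set, $\Omega_n$ coincides with the half plane $\operatorname{Re}u>c_n$, where $c_n=c+1/n>0$. By Schwarz reflection, $\psi_n$ is meromorphic at infinity, with
$$\psi_n(t)=\kappa_nt+c_n+O(1/t). \tag{6}$$

*Stage 3: an irrational design.* Fix $\eta>0$. In the passive and delayed cases respectively, put
$$t(s)=\sqrt{1+\frac4{s^2}\Big(1+\frac{\eta s}{1+s}\Big)},\qquad t(s)=\frac{(1+\eta s)^4+e^{-s\tau}}{(1+\eta s)^4-e^{-s\tau}} .$$
In both cases $t$ is analytic with positive real part on $\overline{\mathbb C}_+\setminus\{0\}$, has a simple pole at $0$, and tends to $1$ at infinity. Define
$$u_0=\psi_n\circ t,\qquad K_0=\frac{s^2(u_0^2-1)}{4M}.$$
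By (6), $K_0$ is analytic on all of $\overline{\mathbb C}_+$. It is real on the real axis. By compactness, $|u_0|\ge a_0|1+s|/|s|$ for some $a_0>0$.

In the delayed case, $K_0(0)=\kappa_n^2/(\tau+4\eta)^2$, and $K_0=O(|s|^{-2})$ at infinity.

In the passive case,
$$\begin{aligned}K_0&=\kappa_n^2+\kappa_n(\kappa_n\eta+c_n)s+O(s^2)&&(s\to0),\\K_0&=R_n(1+\eta)-R_n\eta/s+O(s^{-2})&&(s\to\infty).\end{aligned}$$
For $\omega>0$ we have $\operatorname{Im}t(j\omega)<0$. Hence $\operatorname{Im}u_0(j\omega)<0$ and $\operatorname{Im}K_0(j\omega)>0$. With the two expansions, this gives an $a_1>0$ such that
$$\operatorname{Im}K_0(j\omega)\ge\frac{a_1\omega}{1+\omega^2}\qquad(\omega>0). \tag{7}$$

*Stage 4: rational approximation.* In both cases we can write
$$K_0(s)=\frac{K_0(0)+K_0(\infty)s}{1+s}+\frac{s}{(1+s)^2}H(s),$$
where $H$ is analytic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Replace $H$ by a real polynomial in $(1-s)/(1+s)$ that is uniformly within $\nu$ of it. The resulting $K\in\mathscr{RH}_\infty$ agrees with $K_0$ at $0$ and $\infty$, and
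$$|K-K_0|\le\nu|s|/|1+s|^2 .$$
In the passive case, (7) shows that $K/s$ is positive real when $\nu<a_1$.

In both cases $|1+4MK/s^2-u_0^2|\le4\nu|u_0|/a_0$ and $|u_0|\ge a_0$. So $1+4MK/s^2$ has a square root within $O(\nu)$ of $u_0$, uniformly on $\overline{\mathbb C}_+\setminus\{0\}$. For small $\nu$ this root is within $1/n$ of $\Omega_n$. It therefore lies in $\Omega$, and equals $u$. Taking $n$ large and $\eta$ small completes the proof. ∎

Let $\rho(\gamma)$ be the infimum of $K(\infty)/K(0)$ over passive designs achieving level $\gamma$. Let $k(\gamma)$ be the supremum of $\tau^2K(0)$ over delayed designs achieving level $\gamma$.

**Theorem 1.** *Let $\gamma>1$, and let $\Omega_\gamma$ be the component containing $u=1$ of the interior of $\{u\in\mathbb C_+:g\le\gamma\}$. Then $\Omega_\gamma$ is admissible, and its constants $R_\gamma,\kappa_\gamma$ satisfy*
$$\rho(\gamma)=R_\gamma/\kappa_\gamma^2,\qquad k(\gamma)=\kappa_\gamma^2 .$$

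*Proof.* By (2), $F_N\to1-\zeta$ locally uniformly, so $g$ is continuous. Also $g\le1$ for $u\in[1,\infty)$. Using $|1-\zeta^{2N}|\le|1-\zeta|(1-|\zeta|^{2N})/(1-|\zeta|)$ in (2) gives
$$g\le\frac{|1-\zeta|^2}{1-|\zeta|}\le\min\Big\{\frac2{\operatorname{Re}u},\frac4{1-|\zeta|}\Big\}. \tag{8}$$
So $\Omega_\gamma$ contains $[1,\infty)$ and the half plane $\operatorname{Re}u\ge2$. It is symmetric, and it is simply connected by the maximum principle applied to each $F_N$.

Suppose a design achieves level $\gamma$. The set $h(\mathbb C_+)$ is open and contains no pole of any $F_N$. These poles are $2\cos(\pi p/(2N+1))-2$, with $p$ odd and $0<p<2N+1$, and they are dense in $[-4,0]$. Hence $h(\mathbb C_+)$ misses $[-4,0]$.

The set $u(\mathbb C_+)$ is then an open connected subset of $\{g\le\gamma\}$ containing large real numbers, so it lies in $\Omega_\gamma$. Conversely, $u(\mathbb C_+)\subset\Omega_\gamma$ implies that level $\gamma$ is achieved. Lemma 1 now applies. ∎

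The next theorem is our main result.

**Theorem 2.** *As $\gamma\to\infty$,*
$$\rho(\gamma)=1+\frac{12}{\pi^2}\frac{\log\gamma}{\gamma^2}+O(\gamma^{-2}),\qquad k(\gamma)=1-\frac{16}{\pi^2}\frac{\log\gamma}{\gamma^2}+O(\gamma^{-2}).$$

*Proof.* We express $R_\gamma$ and $\kappa_\gamma$ through one harmonic function, locate the resonances, and trap that function between two sums of Poisson kernels. Throughout, $\gamma$ is large and implied constants are absolute.

*Stage 1: a harmonic function.* Write $\zeta=e^{jz}$, where $z=x+jy$ and $y>0$. Let $D\subset\mathbb D$ be the image of $\Omega_\gamma$. Then $w=(\psi^{-1}(u)-1)/(\psi^{-1}(u)+1)$ maps $D$ conformally onto $\mathbb D$ and fixes $0$. Hence
$$v=\log|w/\zeta|$$
is harmonic on $D$ and continuous on $\overline D$, with $v=y$ on $\partial D$. Note that $g=\gamma$ on $\partial D\cap\mathbb D$.

For a function $U$ of $\zeta$, define the pair
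$$\mathcal L(U)=\Big(U(0),\ \lim_{y\to0^+}U(e^{-y})/y\Big).$$
We have $w'(0)=1/R_\gamma$, and $1-w\sim\kappa_\gamma(1-\zeta)$ as $\zeta\to1^-$. So $\mathcal L(v)=(-\log R_\gamma,\,1-\kappa_\gamma)$. By Theorem 1, it suffices to show that
$$\mathcal L(v)=\frac4{\pi^2}\frac{\log\gamma}{\gamma^2}\,(1,2)+O(\gamma^{-2}). \tag{9}$$

*Stage 2: the resonances.* With $q=2N+1$, formula (2) becomes
$$F_N=1-\cos z-\sin z\,\tan(qz/2). \tag{10}$$
Let $\alpha$ range over the real numbers $\pi p/q$ with $p,q$ odd and coprime and $q\ge3$. Put
$$r_\alpha=\frac{2|\sin\alpha|}{q\gamma}.$$
We claim that there is an absolute constant $C$ such that, for $y>0$:

* **(a)** if $g\ge\gamma$, then $|z-\alpha|\le(1+C/\gamma)r_\alpha$ for some $\alpha$;
* **(b)** if $|z-\alpha|\le(1-C/\gamma)r_\alpha$ for some $\alpha$, then $g>\gamma$.

In both situations $y=O(1/\gamma)$, where for (a) we use (8). At such heights $|\sin z|\le2$, $|\cos z|\le2$ and $|1-\cos z|\le3$.

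For (a), choose $N$ with $|F_N|\ge\gamma-1$. By (10), $|\cot(qz/2)|\le|\sin z|/(\gamma-4)$. The cotangent is injective modulo $\pi$, and has derivative $-1$ at its zeros. So for some odd $p$,
$$|z-\pi p/q|\le(1+O(1/\gamma))\frac{2|\sin z|}{q\gamma}.$$
Since $|\sin z|\le|\sin(\pi p/q)|+2|z-\pi p/q|$, the same bound holds with $\sin(\pi p/q)$ in place of $\sin z$. As $y>0$, this sine is nonzero, so $p/q$ is not an integer. Reducing $p/q$ to lowest terms only increases the right hand side. This proves (a).

For (b), take $N=(q-1)/2$. If $|z-\alpha|\le r_\alpha$, then
$$|\sin z|\ge(1-O(1/\gamma))|\sin\alpha|,\qquad|\tan(qz/2)|\ge(1-O(1/\gamma))\frac{2}{q|z-\alpha|}.$$
Hence $|F_N|\ge(\gamma-O(1))\,r_\alpha/|z-\alpha|-3$. This proves (b) when $C$ is large enough.

*Stage 3: counting.* Define
$$P_\alpha(z)=\frac{r_\alpha^2\,y}{|z-\alpha|^2}.$$
The sum of these functions over a class $\alpha+2\pi\mathbb Z$ is the Poisson kernel $\frac12r_\alpha^2(1-|\zeta|^2)/|e^{j\alpha}-\zeta|^2$. Its image under $\mathcal L$ is
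$$\Big(\frac{r_\alpha^2}2,\ \frac{r_\alpha^2}{4\sin^2(\alpha/2)}\Big)=\frac{(1-\cos2\alpha,\ 2+2\cos\alpha)}{q^2\gamma^2}. \tag{11}$$
Since $P_\alpha(jy)/y$ increases as $y\downarrow0$, we may apply $\mathcal L$ termwise to sums with nonnegative coefficients.

For fixed $q$ there are $\varphi(q)$ classes. Over these, $e^{j\alpha}$ runs through the primitive $2q$th roots of unity, and $e^{2j\alpha}$ through the primitive $q$th roots. The sums of these roots are $\mu(2q)$ and $\mu(q)$. So the numerators in (11) add up to $\varphi(q)(1,2)+O(1)$. Furthermore,
$$\sum_{\substack{q\le Q\\q\text{ odd}}}\frac{\varphi(q)}{q^2}=\sum_{\substack{d\le Q\\d\text{ odd}}}\frac{\mu(d)}{d^2}\sum_{\substack{l\le Q/d\\l\text{ odd}}}\frac1l=\frac4{\pi^2}\log Q+O(1),$$
because the inner sum is $\frac12\log(Q/d)+O(1)$ and $\sum_{d\text{ odd}}\mu(d)/d^2=8/\pi^2$. Therefore
$$\mathcal L\Big(\sum_{\alpha:\,q\le Q}P_\alpha\Big)=\frac4{\pi^2}\frac{\log Q}{\gamma^2}(1,2)+O(\gamma^{-2}). \tag{12}$$
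This diverges as $Q\to\infty$. The last two stages show that the correct cutoff is $Q\asymp\gamma$.

*Stage 4: a majorant.* Put
$$U_+=(1+C/\gamma)^2\sum_{\alpha:\,q|\sin\alpha|\le\gamma}P_\alpha+\frac{32}{\gamma^2}\operatorname{Re}(1-\zeta).$$
The sum contains every $\alpha$ with $q\le\gamma$. For $q>\gamma$, the condition $q|\sin\alpha|\le\gamma$ forces $\operatorname{dist}(p,q\mathbb Z)\le\gamma/2$, which leaves $O(\gamma)$ classes. By (11), these terms add
$$O\Big(\gamma^{-2}\sum_{q>\gamma}\gamma/q^2\Big)=O(\gamma^{-2})$$
to $\mathcal L(U_+)$. Thus $U_+$ is positive and harmonic on $\mathbb D$, by Harnack's theorem. By (12), $\mathcal L(U_+)$ has the form (9).

We show that $U_+\ge y$ wherever $g\ge\gamma$. Take $\alpha$ from (a). If $q|\sin\alpha|\le\gamma$, the single term $(1+C/\gamma)^2P_\alpha$ is at least $y$. Otherwise
$$|z-\alpha|\le2r_\alpha\le4\gamma^{-2}\sin^2\alpha .$$
Then $|\sin x|\ge\frac12|\sin\alpha|$, and so
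$$y\le16\gamma^{-2}\sin^2x\le32\gamma^{-2}(1-|\cos x|)\le32\gamma^{-2}\operatorname{Re}(1-\zeta).$$
Hence $U_+\ge v$ on $\partial D\cap\mathbb D$. On the rest of $\partial D$ we have $v=0$. The maximum principle gives $v\le U_+$ on $D$.

*Stage 5: a minorant.* Let $\alpha=\pi p/q$ and $\alpha'=\pi p'/q'$ be distinct, with $q,q'\le\gamma$. Then $|\alpha-\alpha'|=\pi|n|/(qq')$, where $n=pq'-p'q$ is even and nonzero. In particular $r_\alpha<|\alpha-\alpha'|/2$, so the corresponding half discs are disjoint. For $|z-\alpha|\le r_\alpha$ it follows that
$$\frac{P_{\alpha'}(z)}y\le\frac{4r_{\alpha'}^2}{|\alpha-\alpha'|^2}\le\frac{2q^2}{\gamma^2n^2}.$$
Given $\alpha$ and $n$, the congruence $pq'\equiv n\pmod q$ fixes $q'$ modulo $q$, and $q'$ fixes $p'$. So at most $2\gamma/q$ values of $\alpha'$ share a value of $n$. The sum of $n^{-2}$ over nonzero even $n$ is $\pi^2/12<1$. Hence
$$\sum_{\alpha'\ne\alpha,\ q'\le\gamma}P_{\alpha'}(z)\le\frac{4q}\gamma\,y\qquad(|z-\alpha|\le r_\alpha). \tag{13}$$

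Now put
$$U_-=(1-C/\gamma)^2\sum_{\alpha:\,q\le\gamma/4}\Big(1-\frac{4q}\gamma\Big)P_\alpha .$$
Let $W$ be $\mathbb D$ with the images of the closed half discs $|z-\alpha|\le(1-C/\gamma)r_\alpha$, $q\le\gamma/4$, removed. There are finitely many such images, and $U_-$ is continuous on $\overline W$.

On each semicircle, (13) gives $U_-\le(1-4q/\gamma)y+(4q/\gamma)y=y$. On the rest of $\partial W$ both $U_-$ and $y$ vanish. Since $y=-\log|\zeta|$ is superharmonic, $U_-\le y$ on $\overline W$. By (b), $D\subset W$. So $U_-\le v$ on $\partial D$, and hence on $D$.

By (11), the weights $1-4q/\gamma$ change $\mathcal L$ by
$$O\Big(\gamma^{-3}\sum_{q\le\gamma}\varphi(q)/q\Big)=O(\gamma^{-2}).$$
By (12), $\mathcal L(U_-)$ also has the form (9). Since $U_-\le v\le U_+$ on $[0,1)\subset D$, this proves (9). ∎

The functions $\rho$ and $k$ are monotone, so Theorem 2 can be inverted. In both inversions $\log\gamma\sim\frac12\log(1/\varepsilon)$.

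**Corollary 1.** *As $\varepsilon\to0$, the infimum of $\sup_N\|F_N\|_\infty$ is asymptotic to*

* $\frac1\pi\sqrt{6\log(1/\varepsilon)/\varepsilon}$ *over passive designs with $K(\infty)\le(1+\varepsilon)K(0)$;*
* $\frac1\pi\sqrt{8\log(1/\varepsilon)/\varepsilon}$ *over delayed designs with $\tau^2K(0)\ge1-\varepsilon$.*

## III. Discussion

### A. How much is lost by designing with $f$?

Let $b$ be a function of $h$, with $b=\infty$ on $(-4,0)$. Say that a design *passes the $b$-test at level $\gamma$* if $h(s)\notin(-4,0)$ on $\mathbb C_+$ and $b(h(j\omega))\le\gamma$ for all real $\omega\ne0$. Define $\rho_b(\gamma)$ and $k_b(\gamma)$ by optimising over the designs that pass.

With a constant weight, the method of [1] is the $f$-test, where $f(h)$ is the least $a>0$ such that
$$h=\frac{-a^2\omega^2}{-(1-a)\omega^2+2j\omega+1}\quad\text{for some }\omega\in\mathbb R\cup\{\infty\}. \tag{14}$$
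To apply Lemma 1, we must pass from the imaginary axis to the half plane.

**Lemma 2.** *Let $\Sigma\subset\mathbb C\setminus\{0\}$ be a connected open set that meets $(-4,0)$, and suppose $b>\gamma$ on $\Sigma$. If a design passes the $b$-test at level $\gamma$, then $h(\mathbb C_+)$ misses $\overline\Sigma\cup[-4,0]$.*

*Proof.* The map $h:\overline{\mathbb C}_+\cup\{\infty\}\to\hat{\mathbb C}$ is continuous, with $h(0)=0$ and $h(\infty)=\infty$. None of its boundary values lies in $\Sigma$. So $h(\mathbb C_+)\cap\Sigma$ is both open and closed in $\Sigma$. It omits $(-4,0)$, and is therefore empty. The open set $h(\mathbb C_+)$ then also misses the closure of $\Sigma\cup(-4,0)$. ∎

**Theorem 3.** *As $\gamma\to\infty$,*
$$\rho_f(\gamma)=1+\Theta(1/\gamma),\qquad k_f(\gamma)=1-\frac4\pi\frac{\log\gamma}\gamma+O(1/\gamma).$$

*Proof.* We compare $\{f\le\gamma\}$ with two explicit domains. Write $1+4/h=X+jY$. Eliminating $\omega$ from (14) gives $X+a^2Y^2/16=(1-2/a)^2$. The right hand side is the larger for small $a$. So $f\le\gamma$ if and only if
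$$X+a^2Y^2/16\ge(1-2/a)^2\quad\text{for some }a\in(0,\gamma]. \tag{15}$$
Taking $a=2$ or $a=\gamma$ shows that
$$f\le\gamma\quad\text{if}\quad X\ge0\ \text{ or }\ |Y|\ge\tfrac4\gamma\big(1+\sqrt{|X|}\big). \tag{16}$$
On the other hand,
$$f>\gamma\quad\text{if}\quad X<-16/\gamma^2\ \text{ and }\ |Y|<\tfrac4\gamma\big(1-\tfrac2\gamma\big). \tag{17}$$
Indeed, for $a\le4$ the left hand side of (15) is then negative. For $4\le a\le\gamma$, (15) fails because $(1-2/a)/a$ is decreasing.

The Schwarz–Christoffel map
$$S(t)=\int_0^t2\sqrt{\lambda^2+\delta^2}\,d\lambda=t\sqrt{t^2+\delta^2}+\delta^2\operatorname{arsinh}(t/\delta)$$
takes $\mathbb C_+$ onto the complement of the half strip $\{X\le0,\ |Y|\le\pi\delta^2/2\}$. For small $\delta>0$ and $\eta\ge0$, let $\Omega(\delta,\eta)$ be the image of $\operatorname{Re}t>\eta$ under $\sqrt S$. It contains a half plane, because $S(t)=t^2+O(\log|t|)$ at infinity, and so it is admissible.

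Let $t_1>0$ solve $S(t_1)=1$, so that $t_1^2=1-\delta^2\log(1/\delta)+O(\delta^2)$. The normalised map onto $\Omega(\delta,\eta)$ is $\psi(t)=\sqrt{S(\eta+(t_1-\eta)t)}$. Hence
$$\kappa=t_1-\eta,\qquad R=\kappa\sqrt{t_1^2+\delta^2}.$$
If $\delta^2=\frac8{\pi\gamma}(1+O(1/\gamma))$ and $\eta=O(1/\gamma)$, this gives
$$R/\kappa^2=1+\Theta(1/\gamma),\qquad\kappa^2=1-\frac4\pi\frac{\log\gamma}\gamma+O(1/\gamma). \tag{18}$$

Suppose a design passes the $f$-test. By Lemma 2, $1+4/h$ avoids the closure of the half strip (17) on $\mathbb C_+$. Divide $K$ by $1+\xi$, where $\xi=16/\gamma^2$. This preserves the stiffness ratio, changes the static gain by a factor $1+O(\gamma^{-2})$, and replaces $X+jY$ by $(X+\xi+jY)/(1+\xi)$. The new design has $u(\mathbb C_+)\subset\Omega(\delta,0)$, where
$$\frac{\pi\delta^2}2=\frac{4(1-2/\gamma)}{\gamma(1+\xi)}.$$
Lemma 1 and (18) give the lower bound on $\rho_f$ and the upper bound on $k_f$.

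For the opposite bounds, take $\delta^2=8/(\pi\gamma)$ and $\eta=2/\gamma$. By Lemma 1 and (18), it suffices to show that $f\le\gamma$ on $\Omega(\delta,\eta)$. Let $S(t)=X+jY$, with $t=\sigma+j\omega$ and $\sigma>\eta$. By symmetry and (16), we may assume $\omega\ge0$ and $X<0$.

Since $\operatorname{Re}S'>0$,
$$X\ge\operatorname{Re}S(j\omega)\ge-\max\{\omega^2-\delta^2,0\}.$$
So $\omega^2-\delta^2\ge|X|$, and $\operatorname{Im}S(j\omega)=\pi\delta^2/2=4/\gamma$. At each point $\lambda$ of the segment from $j\omega$ to $t$,
$$2\big(\operatorname{Im}\sqrt{\lambda^2+\delta^2}\big)^2=|\lambda^2+\delta^2|-\operatorname{Re}(\lambda^2+\delta^2)\ge2(\omega^2-\delta^2),$$
and this imaginary part is positive. Integrating $S'$ along the segment gives $Y\ge4/\gamma+2\sigma\sqrt{|X|}$. Now (16) applies. ∎

Inverting Theorem 3 gives the second row of the table in Section I. In the delay problem, let $\gamma_\star$ be the true optimal level and $\gamma_f$ the best level certified by $f$, both under the constraint $\tau^2K(0)\ge1-\varepsilon$. Comparing with Corollary 1 gives
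$$\gamma_f\sim\frac\pi2\,\gamma_\star^2\qquad(\varepsilon\to0).$$
This is consistent with the numerical evidence in [1], which concerns designs that stay away from the critical strip. Our constraints force $h(j\omega)$ to run close to it.

### B. Would a better invariant set close the gap?

The proof in [1] exhibits a disc that contains $0$ and is mapped into itself by $F\mapsto(F+h)/(F+h+1)$. One could optimise the disc at each value of $h$, or use other convex sets. The best bound obtainable in this way is
$$b_*(h)=\inf_A\,\sup_{F\in A}|F|,$$
where $A\subset\mathbb C$ ranges over the convex invariant sets containing $0$. We put $b_*=\infty$ if there is no such set, and on $(-4,0)$.

**Theorem 4.** *There is a constant $c>0$ such that, for all large $\gamma$,*
$$\rho_{b_*}(\gamma)\ge1+c/\gamma,\qquad k_{b_*}(\gamma)\le1-c/\gamma .$$

*Proof.* Any such $A$ contains $\theta h/(h+1)$ for every $\theta\in[0,1]$. It therefore contains the image $1-1/d(h)$ of this point, where
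$$d(h)=h+1+\frac{\theta h}{h+1}.$$
Let $h_0=\operatorname{Re}h\in[-5/2,-3/2]$, and choose $\theta=-(h_0+1)^2/h_0\in[0,1]$. Then $d(h_0)=0$, and $|d'|\le2$ on the vertical line through $h_0$. So
$$b_*(h)\ge\frac1{2|\operatorname{Im}h|}-1 .$$
Hence $b_*>\gamma$ on the open ellipse $\Sigma$ with centre $-2$, horizontal semi-axis $1/2$ and vertical semi-axis $\beta=1/(2\gamma+2)$. By Lemma 2, we may apply Lemma 1 to the admissible domain corresponding to $\hat{\mathbb C}\setminus(\overline\Sigma\cup[-4,0])$.

Put $\ell=\frac12+\beta$. The odd function
$$J(\lambda)=\frac{\lambda}{\ell}\Big(\frac12+\beta\sqrt{1-\ell^2/\lambda^2}\Big)$$
maps the exterior of $[-\ell,\ell]$ conformally onto the exterior of $\overline\Sigma+2$. Let $J(\lambda_0)=2$. Then $\lambda_0\ge2$, and $\lambda_0\to2$ as $\beta\to0$. The map in (3) is $h=J(\lambda_0(1+\hat h/2))-2$. Therefore $R=2/\lambda_0\le1$, and
$$\frac1{\kappa^2}\ge\frac R{\kappa^2}=J'(\lambda_0)=1+\frac\beta\ell\Big(\frac{\lambda_0}{\sqrt{\lambda_0^2-\ell^2}}-1\Big)=1+\Theta(1/\gamma).$$
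Both claims follow from Lemma 1. ∎

Convex invariant sets can thus remove at most the logarithm in Theorem 3. They cannot change the power of $\gamma$.

### C. What does it cost to be scale free?

Suppose we require only $\|F_1\|_\infty\le\gamma$, with $\gamma>4/3$ and a passive link. With $L=1/h$, the permitted domain is
$$\{|1+L|>1/\gamma\}\setminus(-\infty,-1/4].$$
The Joukowski map $L\mapsto L+\gamma^{-2}\big((1+L)^{-1}-1\big)$ takes it onto a plane cut along a negative ray. This map fixes $0$ and $\infty$, and its derivative is $1-\gamma^{-2}$ at $0$ and tends to $1$ at $\infty$.

By (3) and Lemma 1, the infimal stiffness ratio is $1/(1-\gamma^{-2})$. So for small $\varepsilon$ the best level for one mass is $\sqrt{1+1/\varepsilon}$. By Corollary 1, serving all chain lengths at once multiplies this by a factor asymptotic to
$$\frac1\pi\sqrt{6\log(1/\varepsilon)} .$$

Springs and dampers alone cannot do this. A passive design built from them has the Foster form $K(s)=K(0)+\sum_ik_is/(s+p_i)$, with $k_i,p_i>0$ and $\sum_i k_i\le\varepsilon K(0)$. Hence $\operatorname{Re}K(j\omega)\ge K(0)$ and $|\operatorname{Im}K(j\omega)|\le\varepsilon K(0)/2$. At a frequency where $\omega^2=\operatorname{Re}K(j\omega)$, this gives $|F_1|\ge2/\varepsilon$. The passive designs of Lemma 1 are rational and positive real, so they can be built once inerters are allowed [11].

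These designs are tuned to the exact value of $m$, and we have not bounded their order. They show that the limits are sharp, but we make no claim about their robustness. The results also concern only the first intermass displacement and a constant weight.

## IV. Conclusion

For uniform mass chains, one conformal map determines both the passive stiffness ratio needed and the delayed static gain available at any scale free level $\gamma>1$. For large $\gamma$, both differ from their limiting values by an explicit multiple of $\gamma^{-2}\log\gamma$, whereas tests based on convex invariant sets lose at least a multiple of $\gamma^{-1}$. In these two lightly damped problems, the guarantees of [1] can therefore be improved to their square root, up to a logarithmic factor, and no further.
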